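# Convergence and Cycling of the Iterates of a Smoothing Trust-Region Filter Method for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region multidimensional filter method of Wu, Cao, and Wang reduces its smoothing parameter $\mu$ when the projected gradient falls below a multiple of $\mu$. We ask which solution it finds when there are many, for monotone linear complementarity problems that have a strictly complementary solution. The only strictly complementary solution to which the iterates can converge is the analytic center of the solution set. However, they need not converge. We construct a linear program and a symmetric problem, both with bounded solution sets, on which an open set of starting points is attracted to a cycle of distinct solutions whenever the initial $\mu$ is small enough. The cycle survives if $\mu$ is replaced in the test by $\mu^p$ with $p\le2$. For $p>4$, every bounded run converges to the analytic center. If the problem is symmetric, its solution set is bounded, and the filter is switched off, then $p>2$ suffices, so the exponent 2 is sharp in that setting.

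## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the complementarity problem asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1}$$

We study the monotone linear case $F(x)=Mx+q$, where $d^TMd\ge0$ for all $d$. The norm $\|\cdot\|$ is Euclidean, and products, quotients, and minima of vectors are taken componentwise.

Wu, Cao, and Wang [1] solve (1) by minimizing the merit function built from Kanzow's smoothed Fischer–Burmeister function [2] over $x\ge0$. They use Gauss–Newton trust-region steps and a gradient filter in the style of [3]. The smoothing parameter is reduced whenever $\mu>0.1\|\bar g\|$, where $\bar g$ is the projected gradient. Their analysis concerns $\|\bar g\|+\mu$. It leaves open whether the iterates converge when the solution is not unique, and to which solution.

Related results suggest that they should converge. Smoothing methods do so when the inverse Jacobians are bounded [4], and regularized variants can handle nonisolated solutions [5, 6]. The zeros of the smoothed system form the central path, which tends to the analytic center [7]. For interior-point methods, Gonzaga and Tapia [8] and Bonnans and Gonzaga [9] proved convergence of the iterates by studying the centering motion near the optimal face, and we borrow this viewpoint. Nonconvergence is known for several methods on specially built smooth convex functions [10], and for a variable-smoothing splitting method on nonconvex fractional programs [11]. We know of no such example for a smoothing Newton method on a linear program.

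We show that, near strictly complementary solutions, the Newton step of [1] tends to the *undamped* Newton step for the logarithmic barrier of the solution set. Its length does not vanish with $\mu$. The ratio test need not control this step, because each reduction of $\mu$ creates a residual that is easy to remove and can dominate the ratio. To measure this effect, we replace the test of [1] by $\mu^p>0.1\|\bar g\|$. Assuming that a strictly complementary solution exists, we prove the following.

(i) For every $p>0$, the analytic center is the only possible strictly complementary limit (Theorem 1).

(ii) For $p>4$, every bounded run converges to the analytic center (Theorem 2). The same holds for $p>2$ if $M$ is symmetric, the solution set is bounded, and the filter is switched off (Theorem 3).

(iii) For $p\le2$, which includes [1], and small $\mu_0$, an open set of runs can approach a cycle of any prescribed length $m\ge9$. This happens with or without the filter, on a linear program and on a symmetric problem (Theorem 4).

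The proof of (iii) rests on a fact that may be of separate interest: Newton's method for the analytic center of a polytope can have an attracting cycle inside the polytope.

Section 2 states the algorithm and some identities. Section 3 proves the convergence results, Section 4 constructs the cycles, and Section 5 concludes.

## 2. The Algorithm and Preliminaries

*2.1. The Solution Set and Its Barrier.* Let $x^*$ be a strictly complementary solution, that is, one with $x^*+F(x^*)>0$. Put $\mathcal B=\{i:x_i^*>0\}$, let $\mathcal N$ be its complement, and define

$$(u_i(x),v_i(x))=\begin{cases}(x_i,F_i(x)),&i\in\mathcal B,\\ (F_i(x),x_i),&i\in\mathcal N.\end{cases}$$

The linear parts $U,V$ of $u,v$ satisfy $(Ud)^TVd=d^TMd\ge0$. Monotonicity between $x^*$ and any solution $x$ gives $u(x^*)^Tv(x)\le0$. Hence the solution set and its strictly complementary part are

$$S=\{x:u\ge0,\ v=0\},\qquad S^\circ=\{x:u>0,\ v=0\}.$$

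Let $L=U(\ker V)$. For $z\in\ker V$, we have $(Ud+\tau Uz)^TVd\ge0$ for all $d$ and all real $\tau$, so $Uz\perp Vd$. Since $U$ is injective on $\ker V$, counting dimensions gives

$$\operatorname{range}V=L^\perp,\qquad v(x)\in L^\perp\ \text{ for all }x.\tag{2}$$

The barrier $-\sum_i\log u_i$ is strictly convex on $S^\circ$, and it is stationary where $1/u\in L^\perp$. Such a point exists exactly when $S$ is bounded. It is the *analytic center* $x^c$. The undamped Newton map $T$ of the barrier is characterized by

$$v(T(x))=0,\qquad s(x):=\frac{2u(x)-u(T(x))}{u(x)^2}\in L^\perp.\tag{3}$$

*2.2. The Smoothed Merit Function.* For $x\ge0$ and $\mu>0$, let

$$r_i=\sqrt{u_i^2+v_i^2+\mu^2},\qquad \phi_i=r_i-u_i-v_i,\qquad t=\min_ir_i.$$

Write $\Phi=\Phi_\mu(x)=(\phi_i)$, and let $J$ be its Jacobian. The merit function is $f_\mu=\frac12\|\Phi\|^2$. Its gradient is $g=J^T\Phi$, and its projected gradient is $\bar g=\bar g_\mu(x)=\min(x,g)$.

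We have $Jd=-\alpha\,Ud-\beta\,Vd$, where $\alpha=1-u/r$ and $\beta=1-v/r$ have entries in $(0,2)$. Thus $J$ is uniformly bounded, and monotonicity shows that it is nonsingular. The vectors $u+\Phi=r-v$ and $v+\Phi=r-u$ are positive. Direct computation gives

$$(u_i+\phi_i)(v_i+\phi_i)=r_i^2\alpha_i\beta_i=\tfrac12(\mu^2+\phi_i^2),\tag{4}$$

$$\Phi+Jd=\mu^2/r-\alpha\,u(x+d)-\beta\,v(x+d).\tag{5}$$

Decreasing $\mu$, even to zero, changes $\phi_i$ by at most $\mu^2/r_i$. Below, $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 1.** *Let $x\ge0$ and $\mu>0$.*

*(i) The vector $w=(1-F(x)/r)\Phi$ satisfies $x+w\ge0$, $\|w\|\le2\|\Phi\|$, and $-g^Tw\ge\sum_i\alpha_i\beta_i\phi_i^2$.*

*(ii) If $x+w\ge0$, then $-g^Tw\le\|\bar g\|(\|w\|+\|g\|)$. Consequently, $\|\bar g\|\ge c\mu^2\|\Phi\|$ for bounded $(x,\mu)$.*

*(iii) If $\|d\|\le ct$, the error $E=\Phi_\mu(x+d)-\Phi-Jd$ satisfies $\|E\|\le C\|d\|\,\|Jd\|/t$.*

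*Proof.* (i) This is the smoothed form of the descent direction in [12]. If $\phi_i<0$, then $x_i$ and $F_i(x)$ exceed $-\phi_i$, so $w_i\ge\phi_i>-x_i$. Also $-g^Tw=\sum_i\alpha_i\beta_i\phi_i^2+w^TMw$.

(ii) Either $\bar g_i=g_i$, or $\bar g_i=x_i<g_i$ and $-g_iw_i\le g_i\bar g_i$. This gives the first claim. The second follows from (i) and (4).

(iii) Put $\dot u=Ud$, $\dot v=Vd$, and $\dot r=(u\dot u+v\dot v)/r=\dot u+\dot v+Jd$. Let $r^+$ be the value of $r$ at $x+d$. Then $E=r^+-r-\dot r\ge0$ by convexity, and

$$E\,(r^++r+\dot r)=\dot u^2+\dot v^2-\dot r^2=-2\dot u\dot v-2(\dot u+\dot v)Jd-(Jd)^2.$$

For $\|d\|\le ct$, every entry of $r^++r+\dot r$ is at least $t$. Sum the components and use $\dot u^T\dot v\ge0$. □

*2.3. The Algorithm.* We omit the stopping test in order to study infinite runs.

**Algorithm 1** (with exponent $p>0$).

*Step 0: initialization.* Choose $x_0\ge0$, $\mu_0>0$, $0<\Delta_0\le\Delta_{\max}$, and a finite filter of nonnegative vectors. Fix $\theta\in(0,1)$, $0<\eta_1<\eta_2<1$, $0<\gamma_1<\gamma_2<1<\gamma_3$, and $0<\gamma_g<1/\sqrt n$.

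*Step 1: trial step.* With $\Phi,J$ evaluated at $(x_k,\mu_k)$, let $d_k$ minimize $\frac12\|\Phi+Jd\|^2$ subject to $x_k+d\ge0$ and $\|d\|_\infty\le\Delta_k$. If $d_k=0$, multiply $\mu_k$ by $\theta$, change nothing else, and begin the next iteration.

*Step 2: acceptance.* Let $\rho_k$ be the decrease of $f_{\mu_k}$ divided by the decrease of the model, and put $y^+=|\bar g_{\mu_k}(x_k+d_k)|$. Accept the step if $\rho_k\ge\eta_1$, or if every filter entry $y$ has an index $j$ with $y_j^+\le y_j-\gamma_g\|y\|$. On acceptance, set $x_{k+1}=x_k+d_k$, delete all entries $y\ge y^+$, and insert $y^+$. Otherwise set $x_{k+1}=x_k$.

*Step 3: radius.* Choose $\Delta_{k+1}$ in $[\gamma_1\Delta_k,\gamma_2\Delta_k]$ if $\rho_k<\eta_1$, and in $(\gamma_2\Delta_k,\Delta_k]$ if $\eta_1\le\rho_k<\eta_2$. Otherwise set $\Delta_{k+1}=\min(\Delta_{\max},\gamma_3\Delta_k)$.

*Step 4: smoothing parameter.* Set $\mu_{k+1}=\theta\mu_k$ if $\mu_k^p>0.1\|\bar g_{\mu_k}(x_{k+1})\|$, and $\mu_{k+1}=\mu_k$ otherwise.

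For $p=1$ this is the method of [1], except that [1] reuses the old model matrix after a zero step. Zero steps do not occur in the examples of Section 4. The filter is *switched off* if steps are accepted only when $\rho_k\ge\eta_1$.

We call iteration $k$ a *reduction* if $\mu_{k+1}<\mu_k$. By Lemma 1(i), $d_k=0$ implies $\Phi=0$. Hence every reduction satisfies

$$\|\bar g_{\mu_k}(x_{k+1})\|\le10\mu_k^p.\tag{6}$$

## 3. Analysis for Convergence of the Iterates

We make two assumptions throughout this section. The second is also made in [1].

A1. $F(x)=Mx+q$ is monotone, and (1) has a strictly complementary solution.

A2. The iterates $x_k$ are bounded.

*3.1. Technical Lemmas.* The first lemma adapts the argument of [1, 3].

**Lemma 2.** *We have $\mu_k\to0$.*

*Proof.* Otherwise, eventually $\mu_k=\mu$ and $\|\bar g_\mu(x_k)\|\ge10\mu^p$. Moving along $-\bar g$ shows that the model decrease is at least $c\min(1,\Delta_k)$, while the model error is $O(\Delta_k^2)$. So $\Delta_k\ge c$. Infinitely many iterations therefore have $\rho_k\ge\eta_1$, and each lowers $f_\mu$ by a fixed amount. Thus infinitely many steps are accepted by the filter test.

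An entry is deleted only by a later entry that is componentwise no larger. Hence, of any two late vectors $y^+$ accepted by the filter test, the second is smaller than the first by at least $10\gamma_g\mu^p$ in some component. This is impossible for a bounded infinite sequence. □

Lemmas 3–7 concern any sequence of pairs $(x,\mu)$ with $x\ge0$, $x\to\bar x$, and $\mu\to0$. We suppress its index and write $\bar u=u(\bar x)$ and

$$\epsilon=\|\Phi\|+\mu^2/t.$$

Note that $t$ is bounded and $t\ge\mu$.

**Lemma 3.** *If $\|\Phi\|=o(\mu^2/t)$, then $S$ is bounded and $\bar x=x^c$.*

*Proof.* Clearly $\bar x\in S$. Put $\tilde v=v+\Phi>0$. By (4),

$$\tilde v_i=\frac{(1+o(1))\mu^2}{2(u_i+\phi_i)},\qquad \|\tilde v\|\ge\frac{\mu^2}{4t}.$$

By (2), any limit point $\omega$ of $\tilde v/\|\tilde v\|$ is a nonnegative unit vector in $L^\perp$. If $\bar u$ had a zero entry, $\omega$ would be supported on the zero entries. Then $\omega^T(u(x^*)-\bar u)>0$, although $u(x^*)-\bar u\in L$. So $\bar u>0$, and $1/\bar u$ is a multiple of $\omega\in L^\perp$. □

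**Lemma 4.** *If $\bar x\in S$, then $\operatorname{dist}(x,S)=O(\epsilon)$. Along a subsequence there are vectors $w$ with*

$$x+w\ge0,\qquad\|w\|=O(\epsilon),\qquad|(\Phi+Jw)_i|\le\mu^2/r_i+o(\epsilon).\tag{7}$$

*No subsequence is needed if $\bar x\in S^\circ$.*

*Proof.* For a solvable linear complementarity problem, $\operatorname{dist}(x,S)\le C\|\min(x,F(x))\|$ whenever this residual is small enough [13]. Moreover, $(2-\sqrt2)\|\min(x,F(x))\|\le\|\Phi_0(x)\|$ [14]. Since $\|\Phi_0(x)\|=O(\epsilon)$, the first claim follows. In particular, $v=O(\epsilon)$ and $u\ge-O(\epsilon)$.

Pass to a subsequence on which $u_i=O(\epsilon)$ for $i$ in some set $I$, and $u_i/\epsilon\to\infty$ for the other indices. If $\bar x\in S^\circ$, take $I=\emptyset$. The face $\{z\in S:u_I(z)=0\}$ contains $\bar x$. By Hoffman's bound [15], the distance to a nonempty polyhedron is at most a constant times the violation of its defining system. So this face contains a point $\hat x$ with $w=\hat x-x=O(\epsilon)$.

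By (5), $(\Phi+Jw)_i=\mu^2/r_i-\alpha_iu_i(\hat x)$. The last term vanishes on $I$. Off $I$, it is nonnegative and eventually at most

$$\frac{v_i^2+\mu^2}{r_i(r_i+u_i)}\,2u_i\le\frac{\mu^2}{r_i}+o(\epsilon).\qquad\square$$

**Lemma 5.** *Suppose that $\|\Phi\|\ge c\mu^2/t$. Along a subsequence, one of the following holds.*

*(I) There are $w=O(\|\Phi\|)$ with $x+w\ge0$ and $g^Tw\le-c\|\Phi\|^2$. In this case $\|\bar g\|\ge c\|\Phi\|$.*

*(II) $\|\Phi\|=O(\mu^2/t)$ and $\mu=o(t)$.*

*Proof.* The last assertion of (I) follows from Lemma 1(ii). If $\bar x\notin S$, then Lemma 1(i) and (4) give (I).

Let $\bar x\in S$, and note that $\|\Phi\|\ge c\epsilon$. Since $g^Tw=\Phi^T(\Phi+Jw)-\|\Phi\|^2$, the vectors in (7) give (I) unless, along a subsequence, some index $j$ satisfies $|\phi_j|\cdot\mu^2/r_j\ge c\epsilon^2$. Both factors are at most $\epsilon$, so both are then at least $c\epsilon$. It follows that $\|\Phi\|=O(\mu^2/t)$ and $r_j=O(t)$. If $t=O(\mu)$, then $\alpha_j\beta_j\ge c$ by (4), and Lemma 1(i) gives (I). Otherwise (II) holds along a subsequence. □

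Call the sequence *thin* if $\|\Phi\|=o(\mu)$. A thin sequence has $\mu=o(t)$: if $t=O(\mu)$ along a subsequence, Lemma 3 would give $\bar x=x^c$ and hence $t\ge c$. By Lemma 4, $v=o(\mu)$ and $u_i=(1+o(1))r_i$. Therefore

$$\phi_i=-v_i+(1+o(1))\frac{\mu^2}{2u_i},\qquad \alpha_i=(1+o(1))\frac{\mu^2}{2u_i^2},\qquad\beta_i=1+o(\mu/u_i).\tag{8}$$

In particular, $J\to-V$. We can now identify the limit of the Newton step.

**Lemma 6.** *Let $\bar x\in S^\circ$ and $v=o(\mu)$. Then the Newton point $x^N=x-J^{-1}\Phi$ satisfies*

$$x^N\to T(\bar x),\qquad 2v(x^N)/\mu^2\to s(\bar x).$$

*Proof.* The sequence is thin. By (5) and (8),

$$\frac{2v_i(x^N)}{\mu^2}=\frac{2+o(1)}{\bar u_i}-\frac{1+o(1)}{\bar u_i^2}\,u_i(x^N).$$

Substituting this into the monotonicity inequality $(u(x^N)-\bar u)^Tv(x^N)\ge0$ shows that $u(x^N)$ is bounded. Hence $v(x^N)=O(\mu^2)$. By (2), every limit point of $x^N$ satisfies (3). □

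For a thin sequence, we pass to a subsequence and put

$$\kappa=\frac{\mu^2}{2t},\qquad\zeta=\lim\frac tu,\qquad K=\{\omega\in L^\perp:\omega_{\mathcal N}\ge0\}.$$

If also $\Phi=O(\kappa)$, then by (8) we may assume that

$$v/\kappa\to\omega\in K,\qquad\Phi/\kappa\to\zeta-\omega.\tag{9}$$

**Lemma 7.** *For a thin sequence, let $\omega\in K$, $\omega\ne\zeta$, and $\sigma>0$. Then eventually there are $w$ with $x+w\ge0$ and $\|w\|_\infty\le\sigma t$ such that*

$$\lim\|\Phi+Jw\|/\kappa<\|\zeta-\omega\|.$$

*Proof.* For $\omega'\in K$ and small $z\in\ker V$, put $\ell=Uz$ and $w=V^\dagger(\kappa\omega'-v)+tz$, where $V^\dagger$ is the pseudoinverse. Then $w=tz+o(t)$, $v(x+w)=\kappa\omega'$, and $u(x+w)>0$. So $w$ satisfies both constraints. By (5) and (8),

$$(\Phi+Jw)/\kappa\to\zeta-\zeta^2\ell-\omega'.$$

By convexity, it suffices to show that $(\omega',\ell)=(\omega,0)$ does not minimize the norm of this limit over $K\times L$.

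Suppose that it does, and put $\psi=\zeta-\omega$. The optimality conditions give $\zeta^2\psi\perp L$ and $\psi=\ell_0-\nu$, where $\ell_0\in L$, $\nu\ge0$, and $\nu_i\omega_i=0$ for all $i$. Then $\psi^T\omega=0$, and

$$0=\sum_i\zeta_i^2\psi_i(\psi_i+\nu_i)=\sum_i\zeta_i^2(\psi_i^2+\zeta_i\nu_i).$$

So $\psi^T\zeta=0$ as well. Hence $\psi=0$, a contradiction. □

We return to the run of Algorithm 1 and let $t_k$ be the value of $t$ at $(x_k,\mu_k)$.

**Lemma 8.** *There is $c>0$ such that $\Delta_k\ge ct_k$ for all $k$.*

*Proof.* We first show that $\rho_k\to1$ along any subsequence with $\Delta_k/t_k\to0$ and $d_k\ne0$. We may pass to further subsequences, and we claim that there are $w$ with

$$x+w\ge0,\qquad\|w\|=O(t+\|\Phi\|),\qquad\|\Phi+Jw\|\le(1-c)\|\Phi\|.$$

If $\|\Phi\|=o(\mu^2/t)$, take the Newton step. By Lemmas 3 and 6 it tends to zero, and it is feasible because $s(x^c)>0$. In case (I) of Lemma 5, take a small fixed multiple of the vector given there. In case (II), use (9) and Lemma 7. This proves the claim.

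Let $P$ be the model decrease of the trial step $d$. Shortening $w$ to fit the trust region, and using the optimality of $d$, gives

$$P\ge\frac{c\|\Phi\|^2\Delta}{t+\|\Phi\|},\qquad P\ge\tfrac12\|Jd\|^2.$$

The actual decrease differs from $P$ by at most $\|\Phi\|\|E\|+\frac12\|E\|^2$. By Lemma 1(iii), $\|E\|\le C(\Delta/t)\|Jd\|$, so $\|E\|^2=o(P)$. If $\|\Phi\|\le t$, then $\|\Phi\|\|E\|\le C\sqrt{\Delta/t}\,P$. If $\|\Phi\|>t$, then $\|\Phi\|\|E\|\le C\|\Phi\|\Delta^2/t\le C(\Delta/t)P$. Thus $\rho_k\to1$.

Now put $\lambda_k=t_k/\Delta_k$. Since $t_{k+1}\le t_k+C\Delta_k$, we always have $\lambda_{k+1}\le(\lambda_k+C)/\gamma_1$. If $k$ and $\lambda_k$ are large, then either $d_k=0$ or $\Delta_{k+1}=\gamma_3\Delta_k$. In both cases $\lambda_{k+1}\le\lambda_k$. Hence $\lambda_k$ is bounded. □

**Lemma 9.** *If $x_k\to x^c$ and $v(x_k)=o(\mu_k)$ along a subsequence, then the whole sequence converges to $x^c$.*

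*Proof.* Choose $\sigma>0$ so small that $u>0$ within distance $\sigma$ of $x^c$, and that the points of $S$ in this ball satisfy $s(x)>0$ and $\|T(x)-x^c\|\le\frac12\|x-x^c\|$. By Lemma 6 and compactness, there is $\tau>0$ such that

$$\|x-x^c\|\le\sigma,\qquad\mu\le\tau,\qquad\|v(x)\|\le\tau\mu\tag{10}$$

imply $\|x^N-x^c\|\le\sigma$ and $0<v(x^N)\le C\mu^2$. In particular, $x^N\ge0$.

If $\sigma$ is small enough, Lemma 8 shows that this Newton step lies in the trust region, so it equals $d_k$. By Lemma 1(iii), it is accepted unless it is zero. Once $\mu_k$ is small, (10) therefore passes from each iteration to the next, with $v(x_k)=O(\mu_k^2)$. Lemma 6 then gives $\limsup\|x_{k+1}-x^c\|\le\frac12\limsup\|x_k-x^c\|$. □

*3.2. Convergence to the Analytic Center.* The first theorem covers the exponent $p=1$ used in [1].

**Theorem 1.** *Suppose that A1 holds and $p>0$. If $x_k$ converges to a strictly complementary solution, then $S$ is bounded and the limit is $x^c$.*

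*Proof.* Here $t_k\ge c$, so $\Delta_k\ge c$. If $d_k=0$ infinitely often, Lemma 3 applies. Otherwise, the number of iterations between accepted steps is bounded, because each rejection shrinks the radius. Hence $\mu$ falls by a bounded factor between accepted steps.

Consider the accepted steps $x^+=x+d$, and put $R=\Phi+Jd$. By (7), $\|R\|\le C\mu^2+o(\|\Phi\|)$. Since $d\to0$, Lemma 1(iii) gives

$$\Phi_\mu(x^+)=R+o(\|\Phi\|).\tag{11}$$

Reductions change $\Phi$ by $O(\mu^2)$. So the values of $Q=\|\Phi\|/\mu^2$ at consecutive accepted steps satisfy $Q'\le C+o(1)Q$, and $Q$ is bounded.

If the conclusion fails, Lemma 3 and (9) give $\Phi_\mu(x^+)/\kappa\to\zeta-\omega\ne0$ along a subsequence. The points $x$ and $x^+$ have the same $\zeta$ and asymptotically the same $\kappa$. By (11), $R/\kappa\to\zeta-\omega$. Lemma 7 now supplies an admissible step with a smaller model value than $d$, a contradiction. □

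**Theorem 2.** *Suppose that A1 and A2 hold and $p>4$. Then $S$ is bounded and $x_k\to x^c$, with or without the filter.*

*Proof.* Along the reductions, (6) and Lemma 1(ii) give $\Phi_{\mu_k}(x_{k+1})=o(\mu_k^2)$. By Lemmas 3 and 4, $x_{k+1}\to x^c$ and $v(x_{k+1})=O(\mu_k^2)$ along these indices. Apply Lemma 9. □

For smaller $p$, we also use the step that led to the reduction.

**Theorem 3.** *Suppose that A1 and A2 hold, $M$ is symmetric, $S$ is bounded, and the filter is switched off. If $p>2$, then $x_k\to x^c$.*

*Proof.* We divide the argument into three parts.

*Part 1: the run is thin.* Along the reductions, the pairs $(x_{k+1},\mu_k)$ have $\bar g=o(\mu^2)$. This excludes case (I) of Lemma 5. By Lemmas 3 and 5, these pairs satisfy

$$\|\Phi\|=O(\mu^2/t),\qquad\mu=o(t).\tag{12}$$

So $\|\Phi\|=o(\mu)$ just before and just after each reduction. Between reductions, $\|\Phi\|$ does not increase. Hence $\|\Phi\|=o(\mu)$ along the whole run.

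If $x^c$ is a limit point of the points $x_{k+1}$ at reductions, Lemma 9 finishes the proof. Suppose it is not. Then $S$ is not a singleton, so $\mathcal B\ne\emptyset$.

*Part 2: every late reduction accepts a step.* For $z\in\ker V$ we have $z^TMz=0$, so $Mz=0$ by symmetry. Thus the vectors of $L$ vanish on $\mathcal N$, and $u_{\mathcal N}$ is a positive constant vector on $S$.

Define $\pi_i=1/u_i(x^c)$ on $\mathcal B$ and $\pi_i=0$ on $\mathcal N$. Then $\pi\in L^\perp$. The vector $z_0=V^\dagger\pi$ vanishes on $\mathcal N$, and $Jz_0\to-\pi$ by (8). For $i\in\mathcal B$ we have $g_i=o(x_i)$, so $\bar g_i=g_i$. Hence $g^Tz_0=o(\mu^2)$ at reductions. With (12) and (8), this gives

$$\pi^T\Phi=o(\mu^2/t),\qquad\pi^Tv=(1+o(1))\frac{\mu^2}2\sum_{i\in\mathcal B}\frac{\pi_i}{u_i}.\tag{13}$$

Here we used that the sum is at least $c/t$, since $u_{\mathcal N}$ stays away from zero.

Let $k$ be a late reduction. By Lemma 3, $d_k\ne0$. If $d_k$ were rejected, then $k-1$ would also be a reduction, since otherwise the two tests in Step 4 would be identical. The second relation in (13) would then hold at the same point for both $\mu_k$ and $\mu_k/\theta$, which is impossible.

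*Part 3: the accepted step cannot be optimal.* Along a subsequence of reductions, write $x=x_k$, $x^+=x+d=x_{k+1}$, and $R=\Phi+Jd$. A superscript $+$ denotes evaluation at $(x^+,\mu_k)$. Put

$$\delta=\frac{u^+}{u}-1,\qquad\Lambda=\mu^2\max_i\Big(\frac1{u_i^+}+\frac{u_i^+}{u_i^2}\Big).$$

Note that $\Lambda\ge2\mu^2/u_i$ for all $i$. By (5) and (8),

$$\phi_i^+-R_i=\frac{\mu^2\delta_i^2}{2u_i^+}+o(\Lambda).\tag{14}$$

By (12), $\Phi^+=O(\Lambda)$, and so $R=O(\Lambda)$.

Both directions $\pm z_0-\|z_0\|_\infty d/\Delta$ are feasible for the subproblem at $d$. By Lemma 8, $\|Jd\|\le2\|\Phi\|=o(\Delta)$. The optimality of $d$ therefore gives $\pi^TR=o(\Lambda)$. Together with (13) and (14), this yields

$$\mu^2\delta_i^2/u_i^+=o(\Lambda)\tag{15}$$

for $i\in\mathcal B$. Relation (15) also holds on $\mathcal N$, where $u_i$ and $u_i^+$ have the same positive limit.

At an index attaining $\Lambda$, (15) reads $\delta_i^2=o(1+(1+\delta_i)^2)$. So $\delta_i\to0$ there, and $\Lambda=O(\mu^2/t)$. For every $i$,

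$$\mu^2\Big|\frac1{u_i^+}-\frac1{u_i}\Big|=\Big(\frac{\mu^2\delta_i^2}{u_i^+}\cdot\frac{\mu^2}{u_i^+}\Big)^{1/2}=o(\mu^2/t).$$

Thus $t^+/t\to1$, and $x$ and $x^+$ have the same $\zeta$. By (9), (14), and (15), $R/\kappa$ and $\Phi^+/\kappa$ have a common limit $\zeta-\omega$ with $\omega\in K$. This limit is nonzero by Lemma 3. Lemmas 7 and 8 now contradict the optimality of $d$. □

## 4. Examples of Cycling

We first construct a cycle of the map $T$ and then transfer it to Algorithm 1. Redundant constraints were used to steer the central path in [16]. Prescribing an orbit first and fitting a function to it afterwards is the approach of [17].

*4.1. An Attracting Cycle of the Barrier Newton Map.* Fix $m\ge9$ and read indices modulo $m$. We work in the affine hull of the unit vectors $e_0,\dots,e_{m-1}$ of $\mathbb R^m$. Its direction space is $W=\{z:\sum_j z_j=0\}$. Covectors on $W$ are vectors modulo constant vectors. Let

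$$\mathcal C_k=\{b:b_j>b_k\text{ for all }j\ne k\}.$$

This is an open cone of covectors, and we represent its elements with $b_k=0$.

A finite family of positive vectors $a\in\mathbb R^m$ with weights $w_a>0$ defines the barrier $h(z)=-\sum_aw_a\log a^Tz$. On $W$, put

$$G_k=\sum_aw_a\frac{2a_k-a_{k+1}}{a_k^2}\,a,\qquad H_k=\sum_aw_a\frac{aa^T}{a_k^2},\qquad Z_k=2\sum_aw_a\frac{a_{k+1}-a_k}{a_k^3}\,aa^T.\tag{16}$$

Here $H_k=h''(e_k)$, $G_k=-h'(e_k)-H_k(e_{k+1}-e_k)$, and $Z_k=-h'''(e_k)[e_{k+1}-e_k]$. If $H_k$ is positive definite, the Newton map sends $e_k$ to $e_{k+1}$ exactly when $G_k=0$. Its derivative at $e_k$ is then $H_k^{-1}Z_k$.

Call a subspace of $W$ *$k$-admissible* if some element of $\mathcal C_k$ annihilates it. This is an open condition on subspaces of a given dimension. A *$k$-correction* is a finite sum of forms $bb^T$ with $b\in\mathcal C_k$.

**Lemma 10.** *Let $X$ be $k$-admissible. Let $Y:X\to W^*$ be a linear map whose bilinear form on $X$ is symmetric and positive definite. Then some $k$-correction agrees with $Y$ as a map on $X$.*

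*Proof.* Choose a basis $z_i$ of $X$ that is orthonormal for this form, and put $y_i=Yz_i$. Then $Y=\sum_iy_iy_i^T$ on $X$. Let $b\in\mathcal C_k$ annihilate $X$, scaled so that all $b\pm y_i$ lie in $\mathcal C_k$. Take

$$\tfrac12\sum_i\big[(b+y_i)(b+y_i)^T+(b-y_i)(b-y_i)^T\big].\qquad\square$$

**Lemma 11.** *For each $m\ge9$, there is a polytope $\Pi=\{\xi\ge0:A\xi=a_*\}$ of dimension $m-1$ on which the Newton map of $-\sum_i\log\xi_i$ has a cycle of $m$ distinct positive points. The derivative of its $m$-th iterate at this cycle has spectral radius less than one.*

*Proof.* We build the family of vectors in five stages. Each small parameter $\tau$ is rational and is fixed before the next stage begins.

*Stage 1: placing $G_k$ in $\mathcal C_k$.* Take the $m$ cyclic shifts of $(1,\frac32,\dots,(\frac32)^{m-1})$, with unit weights. Their circulant matrix is nonsingular, and their sum is a constant vector. So they bound a simplex and make every $H_k$ positive definite. For $1\le j<m$,

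$$G_k^T(e_{k+j}-e_k)=\sum_a\Big(2-\frac{a_{k+1}}{a_k}\Big)\Big(\frac{a_{k+j}}{a_k}-1\Big).$$

Of these terms, $m-j$ equal $\frac12((\frac32)^j-1)$, another $j-1$ exceed $-\frac12$, and the last exceeds $-2$. Twice the sum therefore exceeds

$$(m-j)\big((\tfrac32)^j-1\big)-j-3.$$

This is nonnegative for $j=1$ because $m\ge9$, for $2\le j\le5$ because $m-j\ge4$, and for $j\ge6$ because $(\frac32)^j\ge j+4$. Hence $G_k\in\mathcal C_k$ for every $k$.

*Stage 2: creating negative directions of $Z_0$ and $Z_3$.* For each $k\in\{0,3\}$, choose $m-3$ linearly independent vectors $b$ that vanish at $k,k+1,k+2$ and are positive elsewhere. They are also independent as covectors. Scale them so that $Z_k-\frac14\sum bb^T$ is negative definite on a subspace of dimension $m-3$. For each $b$, add the vector

$$a=b+2\tau e_k+\tau e_{k+1}+\sqrt\tau\,e_{k+2}$$

with weight $\tau^2$. By (16), it changes every $G_j$ by $O(\sqrt\tau)$. It changes $Z_k$ by $-\frac14bb^T+o(1)$, and the other of $Z_0,Z_3$ by $o(1)$. For small $\tau$, all $G_j$ remain in $\mathcal C_j$, and each of $Z_0,Z_3$ is negative definite on a subspace of dimension $m-3$.

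*Stage 3: closing the cycle.* For each $k$, add the vector $b^k+\tau\mathbf1$ with weight $\tau^2$, where $b^k\in\mathcal C_k$ is unknown. Its contribution to $G_k$ is $(\tau-b^k_{k+1})b^k$, and its contribution to $Z_k$ is a multiple of $b^k(b^k)^T$. Its contributions at the other indices are smooth and $O(\tau^2)$.

The map $b\mapsto b_{k+1}b$ is a diffeomorphism of $\mathcal C_k$. By the implicit function theorem, for small $\tau$ we can choose the $b^k$ so that all $G_k$ vanish. Moreover, the derivative of $(G_k)_k$ with respect to $(b^k)_k$ is nonsingular.

For $k\in\{0,3\}$, intersect the negative subspace from Stage 2 with the kernel of $b^k$. This shows that $Z_k$ is negative definite on a $k$-admissible subspace of dimension $m-4$.

*Stage 4: annihilating the derivative.* We now add $k$-corrections to $Z_k$, for $k=0,1,2,3$, so that the resulting forms $Z_k'$ and maps $D_k=H_k^{-1}Z'_k$ satisfy

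$$D_3D_2D_1D_0=0.\tag{17}$$

For $k=0$, apply Lemma 10 with $Y=-Z_0$ on the subspace just found. The range of $D_0$ then lies in a three-dimensional subspace $X_1$.

For $k=1$, let $z$ minimize $z^TH_1z$ over the convex hull of $\{e_j-e_2:j\ne2\}$. Optimality gives $H_1z\in\mathcal C_2$. Perturb $z$ slightly so that also $z_j>0$ for $j\ne2$ and $z\notin X_1$. Since $z_0>0>z_2$, the line through $z$ is 1-admissible. Choose a covector $y$ that annihilates $X_1$ and has $y^Tz>z^TZ_1z$. By Lemma 10 we can arrange $Z'_1z=y$. Then $H_1z$ annihilates $D_1X_1$, so $D_1X_1$ lies in a three-dimensional 2-admissible subspace $X_2$.

For $k=2$, choose a three-dimensional 3-admissible subspace $X_3$ on which $Z_3$ is negative definite. Both conditions are open, so we may assume that $H_2$ pairs $X_2$ and $X_3$ nondegenerately. There is then an isomorphism $Y:X_2\to H_2X_3$ whose form on $X_2$ is the Euclidean inner product. Applying Lemma 10 to $\sigma Y-Z_2$, with $\sigma$ large, gives $D_2X_2=X_3$.

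For $k=3$, apply Lemma 10 to $-Z_3$ on $X_3$. This proves (17).

*Stage 5: realizing the corrections.* For $b\in\mathcal C_k$, the vector $b+\tau\mathbf1$ with weight $\tau^3$ contributes $2b_{k+1}bb^T$ to $Z_k$. It contributes $O(\tau)$ to every other quantity in (16). After rescaling $b$, we can thus realize each term of each correction up to $O(\tau)$. By the nonsingularity in Stage 3, an $O(\tau)$ change of the $b^k$ restores $G_k=0$ for all $k$. By (17), the derivative of the $m$-th iterate at $e_0$ is now $O(\tau)$.

All weights are rational. Multiplying $h$ by a common denominator does not change its Newton map, and integer weights can be replaced by repeated vectors. Finally, use the numbers $a^Tz$ as the coordinates $\xi$. The lemma follows from the affine invariance of Newton's method. □

*4.2. Cycling of Algorithm 1.* Take $\Pi$ from Lemma 11, with $A$ of full row rank. Let $x=(\xi,\lambda)$, where $\lambda$ has one entry for each row of $A$, and let $\sigma,\tau>0$.

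*Example 1* (symmetric positive semidefinite matrix).

$$F(\xi,\lambda)=\sigma\big(A^T(A\xi-a_*),\ \lambda-\tau\mathbf1\big).$$

*Example 2* (linear programming).

$$F(\xi,\lambda)=\sigma\big(A^T(\tau\mathbf1-\lambda),\ A\xi-a_*\big).$$

Up to the factor $\sigma$, Example 2 is the optimality system of $\min\{\tau\mathbf1^TA\xi:A\xi\ge a_*,\ \xi\ge0\}$. Both examples satisfy A1, with $u=x$, $v=F(x)$, and $S=\Pi\times\{\tau\mathbf1\}$.

**Theorem 4.** *Fix $m\ge9$, $0<p\le2$, and any constants $\theta,\eta_1,\eta_2,\gamma_1,\gamma_2,\gamma_3,\Delta_0,\Delta_{\max}$ as in Step 0. The data of Examples 1 and 2 can be chosen so that, for every sufficiently small $\mu_0>0$, there is a nonempty open set of starting points with the following properties, with or without the filter.*

*(i) Every iteration takes the full Newton step, has $\rho_k\ge\eta_2$, and is a reduction.*

*(ii) The iterates are bounded, and $\operatorname{dist}(x_k,S)=O(\theta^{2k})$.*

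*(iii) The iterates have exactly $m$ limit points, all of which are strictly complementary solutions.*

*Proof.* Scale $\Pi$ so that its diameter is less than $\Delta_0$. By Lemma 11, we can choose a norm at each point of the cycle so that the Newton map contracts the distance to the cycle by a factor $\chi<1$ at each step, near the cycle. Let $\Omega\subset S^\circ$ be a union of $m$ disjoint closed balls of equal small radius in these norms. Then $T$ maps each ball into the interior of the next.

Let $x'$ be the orthogonal projection of $x$ onto the affine hull of $S$. Consider points with

$$x'\in\Omega,\qquad\|F(x)\|\le C_1\mu^2,\qquad\|\Phi_\mu(x)\|\ge\frac{(1-\theta^2)\mu^2}{4\tau}.\tag{18}$$

For fixed $\sigma,\tau,C_1$, Lemma 6 and (8) give, uniformly as $\mu\to0$,

$$x^N=T(x')+o(1),\qquad \frac{2F(x^N)}{\mu^2}=s(x')+o(1),\qquad\frac{2\Phi_\mu(x^N)}{\mu^2}=\frac{(T(x')-x')^2}{x'^2\,T(x')}+o(1).\tag{19}$$

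The last quotient vanishes in the $\lambda$ components. Hence $\|\Phi_\mu(x^N)\|\le C_0\mu^2$ for small $\mu$, where $C_0$ does not depend on $\sigma$, $\tau$, or $C_1$. Choose $\tau$ and $\sigma$ so that

$$\Big(\frac{4\tau C_0}{1-\theta^2}\Big)^2\le1-\eta_2,\qquad C_0\|M\|<10.$$

Then choose $C_1$ larger than both $1/(8\tau)$ and $\theta^{-2}\max_\Omega\|s\|$.

Suppose that (18) holds at iteration $k$, that $\Delta_k\ge\Delta_0$, and that $\mu=\mu_k$ is small. The point $x^N$ is positive and lies in the trust region, so it is the trial point. Its ratio is

$$\rho_k=1-\|\Phi_\mu(x^N)\|^2/\|\Phi_\mu(x)\|^2\ge\eta_2.$$

Thus the step is accepted and the radius does not decrease. The Jacobian at $x^N$ tends to $-M$, so

$$\|\bar g_\mu(x^N)\|\le(\|M\|+o(1))\,C_0\mu^2<10\mu^2\le10\mu^p.$$

Hence $\mu_{k+1}=\theta\mu$.

By (19), the first two conditions of (18) hold at iteration $k+1$. Each $\lambda$ component of $F(x^N)$ equals $(1+o(1))\mu^2/(2\tau)$. The corresponding component of $\Phi_{\theta\mu}(x^N)$ is therefore

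$$(\theta^2-1+o(1))\,\frac{\mu^2}{2\tau},$$

which gives the third condition.

For small $\mu_0$, (8) shows that (18) holds on the nonempty open set where $x_0'$ is in the relative interior of $\Omega$ and $\|F(x_0)\|<\mu_0^2/(8\tau)$. Induction proves (i) and (ii). By (19), the distance $\delta_k$ from $x_k'$ to the current point of the cycle satisfies $\delta_{k+1}\le\chi\delta_k+o(1)$. So $\delta_k\to0$, which proves (iii). □

These runs satisfy the assumptions of [1], and $\|\bar g\|+\mu\to0$ along them, as asserted there. They are also runs of the plain continuation scheme that alternates one Newton step for $\Phi_\mu=0$ with the update $\mu\leftarrow\theta\mu$. That scheme can therefore fail to converge on a linear program even while $\|\Phi_\mu\|=O(\mu^2)$.

## 5. Conclusions

For monotone linear complementarity problems with a strictly complementary solution, smoothing continues to steer Algorithm 1 as $\mu$ tends to zero. It makes the analytic center the only possible strictly complementary limit. With the update rule of [1], it can also produce attracting cycles of solutions. An exponent $p>4$ in that rule makes every bounded run converge. For symmetric problems with bounded solution sets and with the filter switched off, this guarantee holds exactly when $p>2$.

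Some questions remain. We have not settled the range $2<p\le4$ when the filter is used, $M$ is nonsymmetric, or $S$ is unbounded. Theorem 1 does not exclude convergence to a solution that is not strictly complementary. Finally, the examples use many repeated constraints, and we have not estimated their dimension or how small $\mu_0$ must be.
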